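\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}

\title{Maximal stability without memory in heterogeneous\\ service systems: three queries at once, or two in sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ parallel servers whose rates sum to $n$ and are otherwise arbitrary. Jobs with exponential sizes of unit mean arrive as a Poisson process of rate $\lambda n$. A dispatching policy is {\bf maximally stable} if it is stable for every such rate vector and every $\lambda<1$. Gamarnik, Tsitsiklis, and Zubeldia proved that no weakly symmetric policy with $o(\log n)$ bits of memory and $o(n^2)$ messages per unit of time is maximally stable, and asked whether this remains true without symmetry.

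It does not, even for a dispatcher that has no memory, knows none of the rates, and observes only queue lengths. We determine the cost of maximal stability for such a dispatcher. If the queries for a job are issued simultaneously and $n\geq3$, then every job needs three queries, and an average of $3+\epsilon$ suffices for any $\epsilon>0$. If they may be issued in sequence, then a deterministic rule with two queries per job is maximally stable, and no rule limited to one query is. For every fixed rate vector, this rule is also delay optimal in heavy traffic.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

When the servers of a distributed system run at different and unknown speeds, even stability takes some effort. Any fixed share of the traffic can overload a slow server, and nearly all of the capacity may sit in one server that a small random sample will miss. There are two familiar remedies. The dispatcher can query every server for every job, or it can remember a server that recently had a short queue.

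Gamarnik, Tsitsiklis, and Zubeldia \cite{GTZ} showed that a symmetric dispatcher must, in essence, pay for one of these remedies. In this paper we ask what is possible when the dispatcher has no memory but may treat the servers differently. We find that a constant number of queries per job is enough, because the length of one queue can be made to name another server. The difficulty is that this storage is unreliable. It is altered by service completions at an unknown rate, it can be written only by adding jobs, and the servers that hold it may be the ones whose capacity is needed.

\subsection{Previous work}

Join-the-Shortest-Queue is memoryless and maximally stable, at a cost of $n$ queries per job. Power-of-$d$-Choices \cite{Mitz,VDK} uses only $d$ queries, but for $d<n$ it is unstable for some rate vectors. Stability conditions for policies that join the shortest queue in a random subset appear in \cite{FC,HM}.

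The maximally stable policies with low communication that we know of all keep some state at the dispatcher. The policy of \cite{SP} remembers the best server of the previous sample; see \cite{LSS} for the corresponding allocation process with biased sampling. Other policies store the identities of idle servers \cite{PI}, estimates of all queue lengths \cite{LSQ,LED}, or the outcome of an occasional global sample \cite{LZ}. Those of \cite{LED,LZ} are also heavy-traffic optimal under suitable conditions.

The closest work is \cite{GTZ}, which builds on the framework of \cite{GTZ2}. It gives a maximally stable policy with $\lceil\log_2 n\rceil$ bits and an arbitrarily small message rate. It also proves that $o(\log n)$ bits and $o(n^2)$ messages per unit of time are insufficient for \emph{weakly symmetric} policies, in which a relabeling of the servers can be absorbed by a relabeling of the memory states. Its concluding section asks whether this assumption can be removed.

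The general idea of passing information through the controlled system is old. It appears in decentralized control \cite{Wit}, in timing channels through queues \cite{AV}, and as external memory for reactive agents \cite{PMK}. We are not aware of an earlier use of it to stabilize a load balancing system.

\subsection{Our contribution}

We assume Poisson arrivals and exponential job sizes. We study memoryless policies that observe only queue lengths, and we obtain the following results.

\begin{itemize}
\item[a)] For every $\epsilon>0$, there is a maximally stable policy that issues its queries in one round and makes at most $3+\epsilon$ queries per job on average. It belongs to the framework of \cite{GTZ} and has message rate $O(n)$. Thus the negative result of \cite{GTZ} is false without symmetry, even with zero bits of memory.
\item[b)] The constant three is optimal in this class. For $n\geq 3$, a one-round policy that queries fewer than three servers with positive probability is not maximally stable. No symmetry is assumed.
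\item[c)] With two rounds, two queries suffice: read the length $q_n$ of queue $n$, and join the shorter of queue $n$ and queue $1+(q_n \bmod (n-1))$. This rule is maximally stable. For fixed $n$ and fixed service rates, its mean delay is asymptotically optimal as $\lambda\uparrow1$.
\end{itemize}

\begin{remark}
We make no claim about delay as $n$ grows. In particular, the policy in a) may hold an enormous number of jobs. Its purpose is to locate the exact boundary of what is possible.
\end{remark}

\section{Model and main results}

In this section we define the class of policies, describe the two constructions, and state the lower bound. The proofs are in the appendices.

\subsection{Modeling assumptions}\label{sec:model}

There are $n\geq2$ servers, each with an infinite FIFO queue. The vector of service rates belongs to
\[
\Sigma_n\triangleq\Big\{\mu\in(0,\infty)^n:\ \sum_{i=1}^n\mu_i=n\Big\}.
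\]
Jobs arrive as a Poisson process of rate $\lambda n$, with $\lambda\in(0,1)$, and have independent exponential sizes of mean one. We write $q_i$ for the number of jobs at server $i$, and $N\triangleq\sum_i q_i$.

Under a {\bf memoryless queue-length policy}, the dispatcher handles each arrival by querying some servers, learning their queue lengths, and choosing a destination. It may randomize, and the destination need not be a queried server. It does not observe job sizes or service rates, and it retains nothing from one job to the next. From now on, ``policy'' means a policy of this kind.

A policy is {\bf one-round} if the queried set is chosen before any reply is seen. Such a policy is specified by the probability $p_S$ of querying each set $S$, and by the probability $f^S_j(v)$ of choosing server $j$ after receiving the replies $v\in\Z_+^S$. One-round policies belong to the class defined in \cite[Section 2.3]{GTZ}, with zero bits of memory and no server-initiated messages. As a query costs two messages, their message rate is $2\lambda n\sum_S p_S|S|$.

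Under any policy the queue lengths form a Markov chain, and the empty state is accessible from every state. We call the system {\bf stable} if the empty state is reached in finite expected time from every state, in which case it is positive recurrent. A policy is {\bf maximally stable} if the system is stable for all $\lambda\in(0,1)$ and all $\mu\in\Sigma_n$.

In the proofs we uniformize at rate $2n$, which preserves stability and the stationary distribution. Each step is an arrival with probability $a\triangleq\lambda/2$, a \emph{tick} of server $i$ with probability $s_i\triangleq\mu_i/(2n)$, and otherwise does nothing. A tick removes a job if there is one. We set $s(A)\triangleq\sum_{i\in A}s_i$ and $s_*\triangleq\min_i s_i$.

\subsection{A maximally stable one-round policy}

For $n\leq3$, Join-the-Shortest-Queue uses at most three queries. We therefore assume that $n\geq4$.

\subsubsection{Policy description}

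Call servers $1,2,3$ the \emph{front} and the other $m\triangleq n-3$ servers the \emph{back}. Let
\[
z\triangleq(q_1,q_2,q_3),\qquad y\triangleq(q_4,\dots,q_n),\qquad h\triangleq\min_i z_i,\qquad y_*\triangleq\min_{j\geq4}q_j,\qquad |y|\triangleq\sum_{j\geq4}q_j.
\]
A state is on the \emph{boundary} if $h=0$, and in the \emph{interior} otherwise. On the boundary, if $z\neq0$, there is exactly one front server $j$ with
\[
z_{j-1}>0\quad\text{and}\quad z_{j+1}=0\qquad\text{(indices modulo $3$)}.
\]
We call it the \emph{default} server. If $z=0$, the default server is server $1$.

Define $g_0\triangleq1$ and $g_{b+1}\triangleq2^{g_b^2}$. We say that the state is \emph{at gate} $b$ if $h=g_b$. Gate $b$ points to the back server $k(b)\triangleq4+(b\bmod m)$.

Fix $\eta\in(0,1)$. With probability $1-\eta$ an arriving job is \emph{regular}. It queries the three front servers and is dispatched as follows.
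\begin{enumerate}
\item On the boundary, it joins the default server.
\item At gate $b$, it is sent to server $k(b)$.
\item Otherwise, it joins a shortest front queue, with ties broken by index.
\end{enumerate}

With probability $\eta$ the job is an \emph{inspector}, and it queries all servers. Let $L=L(N)$ be the largest integer $\ell\geq1$ with $g_{\ell+m+3}\leq N$, or $1$ if there is none. Gate $b$ is \emph{closed} if
\begin{equation}\label{eq:closed}
b\geq L+m+2,\qquad\text{or}\qquad b\geq L\ \text{ and }\ q_{k(b)}\leq y_*+\sqrt{|y|},
\end{equation}
and is \emph{open} otherwise. An inspector acts like a regular job, with two exceptions.
\begin{enumerate}
\item[4.] On the boundary, if the default server has at least $L$ jobs, it joins the unique empty front queue.
\item[5.] At an open gate, it joins a shortest front queue.
\end{enumerate}

\subsubsection{Main result}

\begin{theorem}\label{thm:three}
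For every $n\geq4$ and $\eta\in(0,1)$, the policy above is maximally stable. It makes $3+\eta(n-3)$ queries per job on average.
\end{theorem}

The proof is given in Appendix~\ref{app:three}. The idea is as follows. If the front cannot carry the load, then $h$ rises through the open gates and settles just below a closed one. The overflow goes to the server named by that gate, which has a short queue. Thus $h$ plays the role of the stored identity in \cite{SP,GTZ}.

If the front can carry the load, the danger is that $h$ keeps visiting low gates and sends a steady stream of jobs to an arbitrarily slow server. Rule 1 prevents this, because it never makes all three front queues nonempty. Only an inspector can do so, and it demands more evidence of overload as the backlog grows. Rule 1 is cyclic so that, if a single front server can carry the load, the traffic finds that server without leaving the boundary.

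\subsection{A maximally stable two-round policy}

\subsubsection{Policy description}

The dispatcher queries server $n$, and then queries server
\[
k=1+\big(q_n\bmod(n-1)\big).
\]
The job joins server $k$ if $q_k<q_n$, and joins server $n$ otherwise.

\subsubsection{Main result}

\begin{theorem}\label{thm:two}
For every $n\geq2$, this policy is maximally stable. Moreover, for every fixed $\mu\in\Sigma_n$, the steady-state number of jobs satisfies
\[
\E[N]=\frac{\lambda}{1-\lambda}+O\Big(\log\frac1{1-\lambda}\Big)\qquad\text{as }\lambda\uparrow1,
\]
where the implied constant depends on $n$ and $\mu$.
\end{theorem}

The proof is given in Appendix~\ref{app:two}. It rests on the fact that the maximum queue length can grow only through queue $n$, and cannot grow past a value that points to a shorter queue. Under every stable policy $\E[N]\geq\lambda/(1-\lambda)$, by comparison with a single server of rate $n$. By Little's law, the theorem therefore gives heavy-traffic delay optimality.

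\subsection{Instability with fewer queries}

The next result applies even to policies that are designed for one known value of $\lambda$.

\begin{theorem}\label{thm:lower}
Fix $\lambda\in(0,1)$, and consider a one-round policy that is stable at this $\lambda$ for every $\mu\in\Sigma_n$.
\begin{itemize}
\item[(a)] If $n\geq2$, then $p_S=0$ whenever $|S|\leq1$.
\item[(b)] If $n\geq3$ and $\lambda<1/2$, then $p_S=0$ whenever $|S|\leq2$.
\end{itemize}
\end{theorem}

The proof is given in Appendix~\ref{app:lower}. It shows that with two queried queues there is no analogue of Rule 1: the jobs that see only those queues must be able to drive them to every pair of lengths.

\begin{remark}
A policy that never makes more than one query is one-round. By part (a), the two-round policy therefore has the smallest possible worst-case number of queries.
\end{remark}

\begin{remark}
The framework of \cite{GTZ} also lets the dispatcher see job sizes, workloads, and service rates. Our constructions do not need this information, and Theorem~\ref{thm:lower} does not cover policies that use it.
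\end{remark}

\subsection{Stability versus queries}

Theorems~\ref{thm:three} and~\ref{thm:lower} together give the exact message cost.

\begin{corollary}
Let $n\geq3$. Among maximally stable one-round memoryless queue-length policies, the infimum of the mean number of queries per job is $3$. Equivalently, the infimum of the message rate is $6\lambda n$.
\end{corollary}

The table compares the requirements for maximal stability with no memory.

\begin{center}
\begin{tabular}{lll}
\hline
Policy class & Queries per job & Source\\
\hline
One round, weakly symmetric & $o(n)$ is not enough & \cite{GTZ}\\
One round & $3$ (infimum of the mean) & Theorems \ref{thm:three}, \ref{thm:lower}\\
Sequential queries & $2$ (worst case, attained) & Theorems \ref{thm:two}, \ref{thm:lower}\\
\hline
\end{tabular}
\end{center}

\section{Conclusions and future work}

In the Markovian model, the choice between logarithmic memory and a quadratic message rate is forced only by symmetry. A dispatcher with no memory and no knowledge of the rates can be maximally stable with a constant number of queue-length queries per job. Several questions remain.
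\begin{itemize}
\item[(i)] Our one-round policy occasionally queries every server. Can a one-round policy be maximally stable with a worst-case number of queries that does not depend on $n$? Is the infimum $3$ attained for $n\geq4$?
\item[(ii)] How fast must the delay of a memoryless, maximally stable policy with $O(1)$ queries per job grow with $n$?
\item[(iii)] Do the constructions extend to renewal arrivals and general job sizes?
\end{itemize}

\appendix

\section{Proof of Theorem \ref{thm:three}}\label{app:three}

Fix $n,\eta,\lambda,\mu$; all constants may depend on them. Let $H\triangleq\max_i z_i$, let $z_{(2)}$ be the middle entry of $z$, and let $s_f\triangleq s_1+s_2+s_3$. Let $F(t)$ be the number of jobs sent to the back in the first $t$ steps. There are three cases:
\[
\text{I: } s_f<a;\qquad\quad \text{II: } \max_{i\leq3}s_i\leq a\leq s_f;\qquad\quad \text{III: } a<\max_{i\leq3}s_i.
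\]
We first show that open gates and certain other states are rarely visited. We then control the front queues, bound the flow to the back, and combine the estimates in a Lyapunov function.

The function $L$ is nondecreasing and unbounded. For large $N$, it changes by at most one when $N$ changes by a factor of at most two. Also, $h$ rises by at most one per step and cannot rise from a closed gate. By the first condition in \eqref{eq:closed}, a chain that starts on the boundary satisfies
\begin{equation}\label{eq:cap}
h(t)\leq x\big(N(0)+t\big)\quad\text{for }t\geq1,\qquad\text{where } x(v)\triangleq\max\Big\{g_{m+3},\big\lceil\sqrt{\log_2v}\,\big\rceil\Big\}.
\end{equation}

We will use the following standard fact. A random walk with steps in $\{-1,0,1\}$ and nonpositive drift stays at or below its starting point for $w\geq1$ steps with probability at least
\begin{equation}\label{eq:rw}
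2^{-w}\binom{w}{\lfloor w/2\rfloor}\geq\frac1{2\sqrt w}.
\end{equation}
This follows by comparison with the simple symmetric walk.

\subsection{Rarely visited states}

For a set of states $\cA$, let $J_\cA(t)$ be the number of visits to $\cA$ at times $0,\dots,t-1$. Define the \emph{density} of $\cA$ by
\[
\nu(\cA)\triangleq\limsup_{t\to\infty}\ \limsup_{N(q)\to\infty}\ \frac1t\,\E_q[J_\cA(t)],
\]
where $q$ is the initial state. The density is monotone and finitely subadditive. Splitting time into blocks of fixed length shows that
\begin{equation}\label{eq:blocks}
\nu(\cA)=0\quad\Longrightarrow\quad \E_q[J_\cA(T)]=o(T)\ \text{ as $T\to\infty$, uniformly over $N(q)\geq2T$.}
\end{equation}

\begin{lemma}\label{lem:count}
Let $u,w\geq1$ be integers. Suppose that, from each state of $\cA$ that can be reached within $t$ steps, the chain avoids $\cA$ at all of the later times $u,\dots,w$ with probability at least $p>0$. Then
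\[
\E[J_\cA(t)]\leq\frac{u(t+w)}{pw}.
\]
In particular, if the assumption holds for all states of $\cA$ with $N$ large enough, then $\nu(\cA)\leq u/(pw)$.
\end{lemma}

\begin{proof}
Let $\tau_1$ be the first visit, and let $\tau_{i+1}$ be the first visit at or after $\tau_i+u$. There are at most $u$ visits in $[\tau_i,\tau_{i+1})$. On $\{\tau_i<t\}$, the conditional mean of $\min\{\tau_{i+1}-\tau_i,w\}$ is at least $pw$. The sum of these minima over all $i$ with $\tau_i<t$ is at most $t+w$. Hence the expected number of such $i$ is at most $(t+w)/(pw)$.
\end{proof}

Fix an integer $r\geq1$ such that $3(s(A)/a)^r\leq1/2$ for every $A\subset\{1,2,3\}$ with $s(A)<a$.

\begin{lemma}\label{lem:up}
Let $A\subset\{1,2,3\}$ be nonempty, with $s(A)<a$. Suppose that $h=g_b+r$, that $h+w<g_{b+1}$, and that every front queue outside $A$ is longer than $h+w$. With probability at least $1/2$, we have $g_b<h<g_{b+1}$ for the next $w$ steps.
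\end{lemma}

\begin{proof}
During these steps, and until $h=g_b$, every arrival joins a shortest front queue, and that queue is in $A$. Let $\rho=s(A)/a$. The one-step drift of $\sum_{i\in A}\rho^{z_i-g_b}$ is at most
\[
\rho^{h-g_b}\big[a(\rho-1)+s(A)(\rho^{-1}-1)\big]=0.
\]
This sum starts at no more than $1/2$, and is at least $1$ when $h=g_b$. The claim follows by optional stopping.
\end{proof}

Call a state \emph{active} if it is in the interior, or if it is on the boundary and the default server has at least $L$ jobs. Let $\cO$ be the set of states that are at an open gate.

\begin{lemma}\label{lem:rare}
\begin{itemize}
\item[(a)] For every $M$, the active states with $z_{(2)}\leq M$ have density zero.
\item[(b)] In Cases I and II, for every $G$, the active states with $h\leq G$ have density zero.
\item[(c)] In Cases I and II, $\nu(\cO)=0$.
\end{itemize}
\end{lemma}

\begin{proof}
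(a) We may assume that $M$ is a positive integer. With probability at least $s_*^{2M}$, a run of at most $2M$ ticks empties the two shorter front queues. Let $j$ be the remaining front server, and fix $w$.

For $N$ large enough, $L>w$ during the next $w$ steps. Until queue $j$ empties, the default server is $j+1$, which has at most $w$ jobs, and queue $j-1$ stays empty. After queue $j$ empties, all front queues have at most $w$ jobs. So none of these states is active. Lemma~\ref{lem:count} bounds the density by $2M/(s_*^{2M}w)$, and $w$ is arbitrary.

(b) The sets increase with $G$, so it suffices to take $G=g_b$ and show that the density tends to zero as $b\to\infty$. By (a), we may restrict to states with $z_{(2)}>g_{b+1}$. Let $i$ be the shortest front queue, and put $w=g_{b+1}-G-2$. For large $N$, gates $0,\dots,b$ are open. By Rules 4 and 5, a run of at most $G+1$ inspectors raises $z_i$ to $G+1$. Such a run has probability at least $(a\eta)^{G+1}$.

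For the next $w$ steps, queue $i$ remains the unique shortest one and stays below $g_{b+1}$. It receives every arrival as long as $z_i>G$. Since $s_i\leq a$, inequality \eqref{eq:rw} shows that it stays above $G$ with probability at least $1/(2\sqrt w)$. By Lemma~\ref{lem:count}, the density is at most
\[
\frac{2(G+1)}{(a\eta)^{G+1}\sqrt w}.
\]
This tends to zero because $g_{b+1}=2^{G^2}$.

(c) Fix integers $M>r$ and $w\geq1$. By (b), we may restrict to open gates $b$ for which $g_b-g_{b-1}$ and $g_{b+1}-g_b$ both exceed $M+w+1$. For a state at such a gate, let $A=\{i\leq3:z_i\leq g_b+M\}$. We divide these states into two sets.

Suppose that $s(A)<a$. A run of at most $3r$ inspectors raises $h$ to $g_b+r$. The gate stays open during this run, because $y$ is unchanged and $L$ does not decrease. Lemma~\ref{lem:up} then applies for $M-r$ steps. Hence these states have density at most
\[
\frac{6r}{(a\eta)^{3r}(M-r)}.
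\]

Suppose that $s(A)\geq a$. A run of at most $u=3(M+1)$ ticks brings every queue in $A$ to $g_b-1$. For the next $w$ steps $h>g_{b-1}$, so these queues are nonempty, and their sum is dominated by a walk with drift $a-s(A)\leq0$. As long as the sum does not exceed its starting value, $h<g_b$ and no gate is visited. By \eqref{eq:rw} and Lemma~\ref{lem:count}, these states have density at most $2u/(s_*^u\sqrt w)$.

Add the two bounds, let $w\to\infty$, and then let $M\to\infty$.
\end{proof}

\subsection{Drift of the front queues}

\begin{lemma}\label{lem:drift}
There are constants $c,C>0$ and a function $W$ of $z$, which satisfies $H\leq W\leq CH$ and changes by at most $C$ per step, with the following property. Let $t$ be large enough, and let $N(0)$ be large enough given $t$. Put $\theta=2L(N(0))$ in Cases I and II, and $\theta=3t$ in Case III. Suppose that $H(0)\geq\theta$.
\begin{itemize}
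\item[(a)] If $H(0)-h(0)>t$, then $\E[W(t)]-W(0)\leq-ct$.
\item[(b)] In Cases II and III, $\E[W(t)]-W(0)\leq C\sqrt t-c\,\E[F(t)]$.
\end{itemize}
\end{lemma}

\begin{proof}
We take $N(0)$ so large that $L>2t$ during all $t$ steps. Since $F(t)\leq t$, the inequality in (a) implies the one in (b).

\medskip\noindent\emph{Cases I and II.} Let $W=H$, and note that $H\geq L$ during all $t$ steps. Divide the steps into consecutive triples. Call a triple a \emph{sweep} if it consists of ticks of servers $1,2,3$, in this order. Triples are sweeps independently with probability $p_0=s_1s_2s_3$, and each sweep lowers $H$ by one.

In the interior, $H$ can increase only from the diagonal $z_1=z_2=z_3$. On the boundary, it can increase only if the default server has $H$ jobs, and then the state is active.

If $H(0)-h(0)>t$, the diagonal is not reached. By Lemma~\ref{lem:rare}(b), the expected number of visits to active boundary states is at most $p_0t/12$, once $t$ and then $N(0)$ are large. Therefore
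\[
\E[H(t)]-H(0)\leq \frac{p_0t}{12}-p_0\Big\lfloor \frac t3\Big\rfloor\leq-\frac{p_0t}{6},
\]
which proves (a).

It remains to prove (b) in Case II when $H(0)-h(0)\leq t$. Then all three front queues stay nonempty. Let $\tau\leq t$ be the last time on the diagonal, or $0$ if there is none. Let $Y_1$ be the maximum over $[0,t]$ of the cumulative number of arrivals minus front ticks. Comparing the sums of the front queues at times $0$ and $\tau$ gives
\[
H(\tau)-H(0)\leq\big(Y_1-F(\tau)\big)/3.
\]
Let $Y_2$ be the maximum, over $0\leq u\leq t$, of $p_0(t-u)/3$ minus the number of sweeps contained in $[u,t]$. After time $\tau$, the maximum $H$ increases at most once, so
\[
H(t)-H(\tau)\leq1+Y_2-p_0(t-\tau)/3.
\]
We have $F(t)-F(\tau)\leq t-\tau$. Adding the two inequalities yields
\[
H(t)-H(0)\leq1+Y_1+Y_2-p_0F(t)/3.
\]
Since $a\leq s_f$, Doob's maximal inequality gives $\E[Y_1+Y_2]=O(\sqrt t)$. This proves (b).

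\medskip\noindent\emph{Case III.} We prove the inequality in (a) with no assumption on $H(0)-h(0)$. Neither the tie-breaking nor the rule at $z=0$ matters here, so by a cyclic relabeling we may assume that $\rho\triangleq a/s_2<1$. Let
\[
W=z_1+\kappa_2z_2+\kappa_3z_3,\qquad \kappa_3=2/s_3,\qquad \kappa_2=(\kappa_3+1)/s_2,
\]
so that $1<\kappa_3<\kappa_2$.

Suppose that $z_2>0$. If $z_1>0$, the one-step drift of $W$ is at most $\kappa_2(a-s_2)-s_1\leq-s_1$. If $z_1=0$, no job can join server $2$, and the drift is at most $\kappa_3a-\kappa_2s_2\leq-s_1$.

Now let $\tau$ be the first time that $z_2=0$, and suppose that $\tau<t$. From then on, $z_2$ is dominated by a stationary queue that receives all arrivals. Given the past at $\tau$, at each later time it has mean at most $1/(1-\rho)$, and it exceeds $M$ with probability at most $\rho^M$. Also $z_2\leq t<L$ up to time $t$.

If $z_1(\tau)>t$, then $z_1$ stays positive. Otherwise $z_3(\tau)=H(\tau)\geq2t$, so $z_3$ stays positive. In that event server $1$ remains the default server, it has at most $2t<L$ jobs, and $z_2$ stays zero. In both events, server $3$ is never the default server, and it receives no job under Rule 4. So it can receive a job only at an interior state with $z_3\leq z_2$. Call such steps exceptional.

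Fix $M$ and $\epsilon>0$. The expected number of exceptional steps with $z_2>M$ is at most $\rho^Mt$. By Lemma~\ref{lem:rare}(a), the expected number with $z_2\leq M$ is at most $\epsilon t$, once $t$ and then $N(0)$ are large.

At any other step after $\tau$, the drift of $z_1+\kappa_3z_3$ is at most $-s_1$. Indeed, it is at most $a-\kappa_3s_3$ if $z_3>0$. If $z_3=0$, then $z_1>0$ and all arrivals join server $2$. Altogether,
\[
\E[W(t)]-W(0)\leq-s_1t+(\kappa_3+1)(\rho^M+\epsilon)t+\frac{\kappa_2}{1-\rho}.
\]
This is at most $-s_1t/2$ if $M$ is large, $\epsilon$ is small, and $t$ is large.
\end{proof}

\subsection{The flow to the back servers}

In the rest of this appendix, $N$ and $y$ without a time argument refer to the initial state. Asymptotic notation is for $N\to\infty$, uniformly over the initial states under consideration.

\begin{proposition}\label{prop:window}
Start from a boundary state with $H(0)<N^{1/8}$, and let $T=\lfloor N^{1/4}\rfloor$. Then:
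\begin{itemize}
\item[(a)] $\E[W(T)]=o(T)$;
\item[(b)] $\E[F(T)]\leq(a-s_f)^+T+o(T)$;
\item[(c)] the expected number of jobs sent to the back from open gates by time $T$ is $o(T)$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\ell=L(N)$. Up to time $2T$ we have $|L-\ell|\leq1$, so gates $0,\dots,\ell-2$ are open.

(a) Fix $t$ as in Lemma~\ref{lem:drift}. By \eqref{eq:cap}, part (a) of that lemma applies at any time up to $T$ at which $W\geq C\log N$. Hence the $t$-step drift of $\big((W-C\log N)^+\big)^2$ is at most $C^2t^2$. Summing over blocks and using $W(0)=O(\sqrt T)$ gives $\E[W(T)]=O(\sqrt T)$.

(b) \emph{Case I.} Put $b=\ell-2$, $u=3(g_b+r)$, and $w=g_{b+1}-g_b-r-1$. For large $N$ we have $\ell+1\leq g_b$ and $u+w\leq T$. Consider a run of inspectors that starts at a boundary state. Until $h=g_b+r$, each of them joins a front queue with fewer than $g_b+r$ jobs. So at most $u$ inspectors bring $h$ to $g_b+r$, after which Lemma~\ref{lem:up} applies with $A=\{1,2,3\}$. By Lemma~\ref{lem:count}, the expected time on the boundary before $T$ is at most
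\[
\frac{2u(T+w)}{(a\eta)^uw}=o(T),
\]
because $w\sim2^{g_b^2}$. The front therefore completes $s_fT-o(T)$ jobs in expectation, of which only $o(T)$ were present initially. The expected number of arrivals is $aT$, and (b) follows.

\emph{Cases II and III.} Fix a large $t$. Let $\bar\theta=2(\ell+1)$ in Case II and $\bar\theta=3t$ in Case III. Let $\varphi$ vanish on $[0,C\bar\theta]$, with a derivative that rises linearly from $0$ to $1$ on $[C\bar\theta,C\bar\theta+t^2]$ and equals $1$ afterwards. If $\varphi'(W)>0$, then $H>\bar\theta$. By Lemma~\ref{lem:drift}(b) and Taylor's formula, the drift of $\varphi(W)$ over a block of $t$ steps is at most
\[
\varphi'(W)\big(C\sqrt t-c\,\bar F\big)+C^2,
\]
where $\bar F$ is the conditional mean number of jobs sent to the back in the block. Sum over $\lceil T/t\rceil$ blocks, using $\varphi\geq0$ and $\varphi(W(0))=o(T)$. The blocks that start with $\varphi'(W)=1$ contribute at most
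\[
\frac{C\sqrt t+C^2}{ct}\,T+o(T)
\]
to $\E[F(T)]$.

In the other blocks, $H\leq C\bar\theta+t^2+t$ throughout. In Case II this is less than $g_{\ell-2}$ for large $N$, so jobs go to the back only from states in $\cO$. In Case III it is a constant, so they go only from interior states with bounded $z_{(2)}$. By Lemma~\ref{lem:rare} and \eqref{eq:blocks}, these blocks contribute $o(T)$. Since $t$ can be arbitrarily large, $\E[F(T)]=o(T)$.

(c) In Case I this follows from Lemma~\ref{lem:rare}(c) and \eqref{eq:blocks}. In the other cases it follows from (b).
\end{proof}

\begin{corollary}\label{cor:back}
In the setting of Proposition~\ref{prop:window}, the Euclidean norm of the back queues satisfies
\[
\E\|y(T)\|\leq\|y\|-(1-\lambda)s_*T+o(T).
\]
\end{corollary}

\begin{proof}
Choose $b^*\in\{\ell+1,\dots,\ell+m\}$ such that $k(b^*)$ is a shortest back queue at time $0$. Up to time $T$, this queue stays within $T$ of the shortest one, while the total in the back is $(1+o(1))N$. So gate $b^*$ stays closed, and no higher gate is reached.

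Every gate that is reached therefore has $b\leq\ell+m<L+m+2$. If it is closed, then the second condition in \eqref{eq:closed} holds, and the server to which it points had at most $y_*+2\sqrt N$ jobs at time $0$.

Let $\Delta=y(T)-y$. A back server $j$ that starts with $q_j\geq T$ jobs completes $s_jT$ jobs in expectation. By Proposition~\ref{prop:window}(b) and (c),
\begin{align*}
\E\langle y,\Delta\rangle&\leq\big(y_*+2\sqrt N\big)\E[F(T)]+o(NT)-T\sum_{j\geq4}s_jq_j+T^2\\
&\leq T\Big[(a-s_f)^+y_*-\sum_{j\geq4}s_jq_j\Big]+o(NT).
\end{align*}
Since $(a-s_f)^+\leq\lambda\sum_{j\geq4}s_j$, the bracket is at most $-(1-\lambda)s_*\|y\|$. The claim follows from
\[
\|y+\Delta\|\leq\|y\|+\frac{\langle y,\Delta\rangle}{\|y\|}+\frac{T^2}{2\|y\|}
\]
and $\|y\|\geq N/(2\sqrt m)$.
\end{proof}

\subsection{Completing the proof}

Let $V\triangleq\|y\|+(2/c)W$, which changes by a bounded amount per step. Consider a boundary state with $N$ large.

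If $H(0)<N^{1/8}$, let $T=\lfloor N^{1/4}\rfloor$. Proposition~\ref{prop:window}(a) and Corollary~\ref{cor:back} give
\begin{equation}\label{eq:V}
\E[V(T)]\leq V(0)-\gamma T,\qquad\text{where }\gamma\triangleq(1-\lambda)s_*/2.
\end{equation}
If $H(0)\geq N^{1/8}$, fix $t$ as in Lemma~\ref{lem:drift} and let $T=t\lfloor N^{1/8}/(2t)\rfloor$. Up to time $T$ we have $H-h\geq N^{1/8}/2$, so Lemma~\ref{lem:drift}(a) applies to every block. Thus $W$ decreases by at least $cT$ in expectation, while $\|y\|$ increases by at most $T$. Again \eqref{eq:V} holds.

Let $\sigma$ be the first time at or after $T$ at which the chain is on the boundary. By \eqref{eq:cap}, up to time $T+v$ we have $h\leq \bar x\triangleq x(2N+v)$. From any such state, ticks of a shortest front queue reach the boundary within $\bar x$ steps with probability at least $s_*^{\bar x}$. Hence
\[
\P(\sigma>T+v)\leq\big(1-s_*^{\bar x}\big)^{\lfloor v/\bar x\rfloor}.
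\]
For $v\geq N^{1/16}$ we have $\bar x=O(\sqrt{\log v})$, so this is at most $e^{-\sqrt v}$ when $N$ is large. It follows that $\E[\sigma-T]=O(N^{1/16})=o(T)$. Combining this with \eqref{eq:V}, we obtain
\[
\E[V(\sigma)]\leq V(0)-\frac\gamma2\,\E[\sigma]
\]
for all boundary states outside a finite set $\mathcal K$. Applying this inequality along successive stopping times, as in the state-dependent drift criteria of \cite{MT}, shows that the expected time to reach $\mathcal K$ from a boundary state is at most $2V(0)/\gamma$.

From an arbitrary initial state, \eqref{eq:cap} holds once its right-hand side is replaced by its maximum with the first $g_b\geq h(0)$. The same tail estimate shows that the boundary is reached in finite expected time, and so with finite expected $V$. Thus the finite set $\mathcal K$ is reached in finite expected time from every state. Since the empty state is accessible from each state of $\mathcal K$, the system is stable.\qed

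\section{Proof of Theorem \ref{thm:two}}\label{app:two}

In this appendix, let
\[
X\triangleq\max_{i\leq n}q_i,\qquad m\triangleq n-1,\qquad p\triangleq\prod_{i=1}^ns_i^m,\qquad T\triangleq nm\lceil2/p\rceil,\qquad D\triangleq T+m.
\]
The constants $p$, $T$, and $D$ do not depend on $\lambda$. We write $\Delta$ for an increment over $T$ steps.

\subsection{Drift of the longest queue}

\begin{lemma}\label{lem:max}
If $X-\min_iq_i\geq D$ at time $0$, then $\E[\Delta X]\leq-1$.
\end{lemma}

\begin{proof}
Let $j$ be a shortest queue at time $0$. During the $T$ steps we have $q_j<X$ and $X\geq m$. A job that joins a queue $k<n$ leaves it no longer than queue $n$. So $X$ increases only when $q_n=X$ and a job joins server $n$.

If $j=n$, this never happens, and we put $\hat X=X$. If $j<n$, it cannot happen when $X\equiv j-1\pmod m$, because the job would then go to $j$. In that case let $\hat X$ be the least integer that is at least $X$ and congruent to $j-1$ modulo $m$. In both cases $\hat X$ is nonincreasing, and $X\leq\hat X<X+m$.

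Divide the steps into $\lceil2/p\rceil$ blocks of length $nm$. With probability at least $p$, a block consists of $m$ ticks of each server, and then it lowers both $X$ and $\hat X$ by $m$. Hence $\E[X(T)]\leq\hat X(0)-2m\leq X(0)-1$.
\end{proof}

We also have
\begin{equation}\label{eq:N}
\E[\Delta N]\geq-(1-\lambda)T/2,\qquad\text{with equality if }\min_iq_i\geq T.
\end{equation}

\subsection{Stability}

Let $c=n-1/2$ and $\theta=c/(n-1/4)<1$. For an integer $r\geq3$, let $V=N^r+(cX)^r$. Since $|\Delta N|\leq T$ and $|\Delta X|\leq T$, we have $\E[\Delta V]=rB+O(X^{r-2})$, where
\[
B=N^{r-1}\E[\Delta N]+c(cX)^{r-1}\E[\Delta X].
\]
For large $X$, we bound $B$ using Lemma~\ref{lem:max} and \eqref{eq:N}.
\begin{enumerate}
\item If $\min_iq_i\geq T$ and $X-\min_iq_i\geq D$, then $B\leq-c(cX)^{r-1}$.
\item If $\min_iq_i<T$, then the lemma applies and $N\leq(n-3/4)X\leq\theta cX$. Hence $B\leq(cX)^{r-1}(\theta^{r-1}T-c)$.
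\item If $X-\min_iq_i<D$, then \eqref{eq:N} is an equality and $cX\leq\theta N$. Hence $B\leq N^{r-1}T\big(c\theta^{r-1}-(1-\lambda)/2\big)$.
\end{enumerate}
For $r$ large enough, there is therefore $\gamma>0$ such that $\E[\Delta V]\leq-\gamma X^{r-1}$ outside a finite set. The Foster--Lyapunov criterion gives stability, and also $\E[X^{r-1}]<\infty$ in steady state.

\subsection{Heavy traffic}

We use the drift method of \cite{Hajek,ES}. Let $G\triangleq nX-N\geq0$, and assume that $\lambda\geq1-2/T$. If $G\geq nD$, then Lemma~\ref{lem:max} applies, and with \eqref{eq:N} it gives $\E[\Delta G]\leq-n+1\leq-1$.

Always $|\Delta G|\leq nT$. Let $\beta=1/(2n^2T^2)$. Since $e^u\leq1+u+u^2$ for $|u|\leq1$, every initial state satisfies
\[
\E\big[e^{\beta G(T)}\big]\leq(1-\beta/2)e^{\beta G(0)}+e^{\beta n(D+T)}.
\]
Iterating from the empty state and applying Fatou's lemma, we find that in steady state $\E[e^{\beta G}]\leq K$, where $K\triangleq(2/\beta)e^{\beta n(D+T)}$ does not depend on $\lambda$.

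Let $I\triangleq\sum_{i:q_i=0}\mu_i$ be the idle capacity. The steady-state drifts of $N$ and $N^2$ vanish, which gives
\[
\E[I]=n(1-\lambda),\qquad \E[N]=\frac\lambda{1-\lambda}+\frac{\E[NI]}{\E[I]}.
\]
When $I>0$, some queue is empty, so $G\geq X$ and $N\leq nG$. Jensen's inequality under the probability measure with density $I/\E[I]$, together with $I\leq n$, yields
\[
0\leq\frac{\E[NI]}{\E[I]}\leq\frac n\beta\log\frac{\E[Ie^{\beta G}]}{\E[I]}\leq\frac n\beta\log\frac{K}{1-\lambda}.
\]
This completes the proof.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Fix a set $S$ with $p_S>0$, and write $f_j=f_j^S$. In steady state, the arrival rate at each server equals its departure rate, and so is at most its service rate.

\subsection{Constraints imposed by extreme rate vectors}

The servers in a proper subset $A$ of $\{1,\dots,n\}$ can be given an arbitrarily small total rate. Therefore
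\begin{equation}\label{eq:inf}
\inf_{v\in\Z_+^S}\ \sum_{j\in A}f_j(v)=0.
\end{equation}
This already excludes $S=\emptyset$, for which there is only one $v$.

Now let $B\subset S$ be a nonempty proper subset of the servers with $\lambda|B|<1$. Give each server outside $B$ the rate $\epsilon$, and divide the remaining capacity equally within $B$. Let $\pi_\epsilon$ be the steady-state law of $(q_i)_{i\in S}$. Counting the jobs sent outside $B$ gives
\begin{equation}\label{eq:leak}
\sum_v\pi_\epsilon(v)\sum_{j\notin B}f_j(v)\leq\frac{\epsilon}{\lambda p_S}.
\end{equation}
The total departure rate from $B$ is at most $\lambda n$, and each rate in $B$ tends to $n/|B|$. A union bound gives
\begin{equation}\label{eq:idle}
\liminf_{\epsilon\downarrow0}\P(q_i=0\text{ for all }i\in B)\geq1-\lambda|B|>0.
\end{equation}
Finally, let $e_i$ be the $i$-th unit vector. For $i\in S$, stationarity over one step implies
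\begin{equation}\label{eq:step}
\pi_\epsilon(v+e_i)\geq ap_Sf_i(v)\pi_\epsilon(v),\qquad \pi_\epsilon(v)\geq s_i\pi_\epsilon(v+e_i).
\end{equation}

\subsection{One query}

Suppose that $S=\{1\}$, and take $B=S$. By \eqref{eq:inf}, there is a least $v$ with $f_1(v)<1$. By \eqref{eq:step}, $\pi_\epsilon(v)\geq(ap_S)^v\pi_\epsilon(0)$, which is bounded away from zero by \eqref{eq:idle}. This contradicts \eqref{eq:leak} and proves part (a).

\subsection{Two queries}

Suppose that $S=\{1,2\}$, $n\geq3$, and $\lambda<1/2$.

\begin{lemma}\label{lem:lines}
For every $K\in\Z_+$, there exist $\alpha_K,\beta_K\in\Z_+$ such that
\[
f_1(k,\alpha_K)>1/2\quad\text{and}\quad f_2(\beta_K,k)>1/2,\qquad k=0,\dots,K.
\]
Moreover, $\max\{\alpha_K,\beta_K\}>K$.
\end{lemma}

\begin{proof}
Take $B=\{1\}$. If no $\alpha_K$ exists, then for each $\alpha\in\Z_+$ there is a least $k_\alpha\leq K$ with $f_1(k_\alpha,\alpha)\leq1/2$. By \eqref{eq:step},
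\[
\pi_\epsilon(k_\alpha,\alpha)\geq(ap_S/2)^K\pi_\epsilon(0,\alpha).
\]
Summing over $\alpha$, the left-hand side of \eqref{eq:leak} is at least $\frac12(ap_S/2)^K\,\P(q_1=0)$. This contradicts \eqref{eq:idle} as $\epsilon\downarrow0$. The same argument with $B=\{2\}$ gives $\beta_K$.

If both numbers were at most $K$, then $f_1$ and $f_2$ would both exceed $1/2$ at $(\beta_K,\alpha_K)$, which is impossible.
\end{proof}

Let $R\subset\Z_+^2$ be the smallest set that contains $(0,0)$, is closed under decreasing a coordinate, and contains $v+e_i$ whenever $v\in R$, $i\in\{1,2\}$, and $f_i(v)>0$. This set does not depend on the rates.

Take $B=\{1,2\}$, which is allowed because $n\geq3$ and $\lambda<1/2$. Then $s_1$ and $s_2$ stay bounded away from zero. Each $v\in R$ is obtained from $(0,0)$ by finitely many of the moves above, so \eqref{eq:idle} and \eqref{eq:step} give $\liminf_{\epsilon\downarrow0}\pi_\epsilon(v)>0$. By \eqref{eq:leak},
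\begin{equation}\label{eq:R}
f_1(v)+f_2(v)=1\qquad\text{for all }v\in R.
\end{equation}

It follows that $R$ has no maximal element. It is therefore infinite, and so contains a whole coordinate axis. Without loss of generality, it contains $(k,0)$ for all $k$. Starting from $(\beta_K,0)$, Lemma~\ref{lem:lines} shows that $(\beta_K,K)\in R$ for every $K$. Hence $R$ contains the other axis as well. Starting from $(0,\alpha_K)$, the lemma then shows that $(K,\alpha_K)\in R$.

One of the points $(\beta_K,K)$ and $(K,\alpha_K)$ dominates $(K,K)$. Since $K$ is arbitrary, $R=\Z_+^2$. Now \eqref{eq:R} contradicts \eqref{eq:inf} with $A=\{1,2\}$. This proves part (b).\qed

\end{document}
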